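\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assum}{A\hspace{-3pt}}

\newcommand{\Xset}{\mathsf{X}}
\newcommand{\Aset}{\mathsf{A}}
\newcommand{\MK}{\mathrm{P}}
\newcommand{\PE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\opT}{\mathsf{T}}
\newcommand{\opD}{\mathsf{D}}
\newcommand{\Tree}{\mathcal{T}}
\newcommand{\Class}{\mathfrak{M}}
\newcommand{\Size}{\mathsf{N}}
\newcommand{\Cert}{\mathsf{Cert}}
\newcommand{\PUVI}{\textsf{PUVI}}
\newcommand{\UVIP}{\textsf{UVIP}}
\newcommand{\Val}{\mathtt{Val}}
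\newcommand{\Act}{\mathtt{Act}}
\newcommand{\Path}{\mathtt{Path}}
\newcommand{\ML}{\mathtt{ML}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}

\title{PUVI: A Model-Free Upper Bound on the Optimal Value\\ that Competes with Every Valid Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To certify that a policy is nearly optimal, one needs an upper confidence bound for the optimal value $V^\star$. We determine how many simulator calls such a bound costs on an \emph{individual} Markov decision process. This covers every process with finitely many actions that has non-atomic transitions or is tree-structured. Up to a logarithm and to factors polynomial in the effective horizon $H$, the number of actions $A$ and the inverse accuracy, the cost is the expected size of a smallest pruned scenario tree. We then give a single model-free algorithm, pathwise upper value iteration (\PUVI), that competes with all valid methods on all these processes. If any valid method, even one designed with full knowledge of the process, can prove $V^\star(x_0)\le v$ with $n$ calls, then \PUVI{} proves $V^\star(x_0)\le v+\eps$ with $(2nH/\eps)^{O(\log (AH))}$ calls and operations. It needs neither smoothness nor a good policy, and its cost does not depend on the dimension. The result is a stochastic counterpart, with quasi-polynomial overhead, of the optimality theorem for $\mathrm{A}^*$ search.
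\end{abstract}

\section{Introduction}
A policy $\pi$ produced by a Reinforcement Learning (RL) algorithm is easy to test, since its value $V^\pi(x_0)$ is an average over simulated trajectories. It is much harder to tell whether a better policy exists. A bound on the gap $\Delta_\pi(x_0)=V^\star(x_0)-V^\pi(x_0)$ requires an upper bound on the optimal value $V^\star(x_0)$, which is a statement about all policies at once.

Belomestny, Levin, Naumov and Samsonov \cite{uvip} proposed to obtain such bounds from a simulator by means of upper solutions of the Bellman equation. Their procedure \UVIP{} is accurate under two conditions: $V^\pi$ is uniformly close to $V^\star$, and the model is Lipschitz on a state space small enough to be covered by a fine net. Two basic questions remain. How much simulation does an upper bound really require on the problem at hand? And can one method approach this amount without being handed the solution?

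For deterministic search both answers are classical. A valid method must expand every node that the prior bound cannot exclude, and $\mathrm{A}^*$ expands no others, apart from ties \cite{dechter}. For a stochastic simulator, the known results are worst-case bounds and problem-dependent guarantees for particular planners. The obstacle is that a branch can no longer be excluded by looking at the path leading to it. Whether it matters depends on conditional expectations over its siblings, and each of them is a control problem in its own right.

We answer both questions for problems in which different trajectories do not meet. This includes every problem with non-atomic transitions. In particular, whenever \emph{some} valid method can certify a bound with a number of calls polynomial in the horizon, our method certifies nearly the same bound in quasi-polynomial time. Generic planning guarantees are exponential in the horizon.

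\paragraph{Contributions and Organization} There are three contributions.
\begin{itemize}[leftmargin=5mm,noitemsep]
\item We identify a quantity $\Size(v)$ that characterizes the cost of certifying $V^\star(x_0)\le v$ on each such problem. Every valid method needs $\Size(v)/4$ calls. A method tailored to the problem certifies $v+\eps$ with a number of calls nearly linear in $\Size(v)$ (Theorem~\ref{th:cert}).
\item We introduce pathwise upper value iteration (\PUVI). Its iterates are upper solutions, and the $k$th iterate is at most $v+He^{-k/7}\sqrt{\Size(v)}$ at $x_0$, for all $v$ simultaneously (Theorem~\ref{th:conv}). The number of iterations is therefore logarithmic in the cost of the best certificate.
\item We evaluate the iterates by simulation alone. The resulting confidence bound competes with every valid method, problem by problem (Theorem~\ref{th:main}). The same holds for the gap of a given policy (Corollary~\ref{cor:gap}).
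\end{itemize}
Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:concept} and~\ref{sec:approx} describe the exact and the simulated iteration. The theorems are stated in Section~\ref{sec:theory} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} lists what remains open, and Appendix~\ref{sec:proofs} contains the proofs.

\paragraph{Notations and definitions.}
We write $[m]=\{1,\dots,m\}$ and $z_+=\max(z,0)$. The $L^2$ norm of a random variable is $\|\cdot\|_2$. Logarithms are natural unless a base is shown. The letter $C$ stands for absolute constants that may change from line to line. All sets, functions and procedures are measurable, and ties between actions are broken in a fixed order.

\section{Preliminary}
\label{sec:prelim}
Let $\Xset$ be a standard Borel state space containing a terminal state $\dagger$, and let $x_0\ne\dagger$ be the initial state. The action set $\Aset$ has $2\le A<\infty$ elements. The discount factor is $\gamma\in(0,1)$, and $H=(1-\gamma)^{-1}$. A Markov decision process (MDP) $M$ consists of kernels $\MK^a(\cdot|x)$ and rewards $r^a(x)\in[0,1]$, with $\dagger$ absorbing and carrying zero reward. The terminal state need not be reachable. The optimal value is the bounded fixed point of
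\[
(\opT F)(x)=\max_{a}\{r^a(x)+\gamma\MK^aF(x)\},\qquad \MK^aF(x)=\int F(y)\,\MK^a(\rmd y|x).
\]
As in \cite{uvip}, a bounded function $F$ is an \emph{upper solution} if $F\ge\opT F$. Iterating this inequality gives $F\ge V^\star$.

Prior knowledge is described by a known function $U:\Xset\to[0,H]$ with $U(\dagger)=0$. We let $\Class$ be the class of all MDPs on $\Xset$ for which $U$ is an upper solution. The function $U$ plays the role of the initial iterate of \UVIP{} and of the consistent heuristic of $\mathrm{A}^*$. The choice $U=H$ on $\Xset\setminus\{\dagger\}$ imposes no restriction on the MDP.

A \emph{call} to the simulator at a pair $(x,a)$ returns $r^a(x)$ and an independent draw from $\MK^a(\cdot|x)$. A \emph{procedure} makes calls adaptively, possibly at random, and outputs a number. It may call any state, visited or not.

\begin{defi}
A procedure is \emph{valid} if, on every MDP in $\Class$, it outputs a number smaller than $V^\star(x_0)$ with probability at most $1/3$. For $M\in\Class$, the \emph{certification cost} $\Cert_M(v)$ is the least $n$ for which some valid procedure, run on $M$, outputs a number at most $v$ within $n$ calls with probability at least $2/3$.
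\end{defi}

The procedure in this definition is chosen after $M$ and $v$, and it has unlimited computing power. It may have an optimal policy of $M$, the function $V^\star$, or all of $M$ built in. It must only remain valid when this built-in information is wrong.

\section{Related Works}
\label{sec:related}
For finite MDPs, confidence bounds and policy certificates are studied in \cite{dann,khamaru}, and sharp sample complexities are known \cite{zurek,chenlu}. These results depend on the number of states. Sparse sampling \cite{kmn} removes that dependence at a price exponential in the horizon, which is unavoidable in the worst case. The multilevel scheme of \cite{beck} is polynomial in $1/\eps$, with an exponent that blows up as $\gamma\to1$; see also the recent preprint \cite{onestate}. Optimistic planners have problem-dependent guarantees for deterministic systems \cite{hren}, for open-loop policies \cite{bubeck}, and for finitely many successors \cite{busoniu,jonsson}. TrailBlazer \cite{grill} also allows infinitely many successors. To our knowledge, none of these planners has been shown to compete with all valid methods on each stochastic problem. The model for our statement is the deterministic theorem of Dechter and Pearl \cite{dechter}.

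Martingale duality was developed for optimal stopping in \cite{rogers02,haugh} and for control in \cite{rogers07,brown}. The idea of feeding a dual bound back into the penalty is due to Chen and Glasserman \cite{chenglass}. Chen, Ma, Liu and Yu \cite{chenma} use it for control problems. Their iteration optimizes over all action sequences and converges within as many steps as there are stages. Goldberg and Chen \cite{goldberg} expand the value of a stopping problem in expected pathwise minima, with error $O(1/k)$ after $k$ terms. Our operator belongs to this family. What is new is its restriction to one deviation from the greedy trajectory, and a rate governed by the cost of the best certificate.

We borrow four further ideas. Counting deviations from a preferred branch underlies limited discrepancy search \cite{harvey}. The fact that only one child can carry more than half of a tree gives quasi-polynomial algorithms for learning decision trees \cite{ehrenfeucht} and for finding tree-like resolution proofs \cite{beame}. Our estimators are multilevel Monte Carlo estimators \cite{heinrich,giles}, applied recursively as in \cite{beck,syed}. Finally, replacing a distribution by a large random sample from it is a known device for lower bounds; see, for instance, \cite{shalev}.

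\section{Upper Solutions and the Main Concept of \PUVI}
\label{sec:concept}
Let $F:\Xset\to[0,H]$ be an upper solution. Its \emph{slack} is
\[
s(x,a)=F(x)-r^a(x)-\gamma\MK^aF(x)\in[0,F(x)].
\]
Let $b(x)$ be the action of least slack, that is, the greedy action. Put
\[
s_1(x)=s(x,b(x)),\qquad s_2(x)=\min_{a\ne b(x)}s(x,a).
\]
Run the greedy chain $X_0=x$, $X_{t+1}\sim\MK^{b(X_t)}(\cdot|X_t)$, and define
\begin{equation}
\label{eq:D}
J=\inf_{t\ge0}\Bigl\{\sum_{i<t}\gamma^is_1(X_i)+\gamma^ts_2(X_t)\Bigr\},\qquad (\opD F)(x)=F(x)-\PE_x[J].
\end{equation}
A policy either follows the greedy chain forever or leaves it at some time. In both cases it accumulates slack at least $J$. The iterates of \PUVI{} are
\[
V_0=U,\qquad V_{k+1}=\opD V_k .
\]
If $J'$ denotes the variable $J$ of the shifted chain $X_1,X_2,\dots$, then
\begin{equation}
\label{eq:rec}
J=\min\{s_2(x),\,s_1(x)+\gamma J'\},\qquad s_1(x)\le J\le s_2(x).
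\end{equation}

\begin{prop}
\label{prop:upper}
If $F:\Xset\to[0,H]$ is an upper solution, then so is $\opD F$, and $V^\star\le\opD F\le\opT F\le F$.
\end{prop}
\begin{proof}
Put $f(x)=\PE_x[J]\ge0$. By \eqref{eq:rec}, $f(x)\le s(x,a)+\gamma\MK^af(x)$ for $a=b(x)$. The same holds for $a\ne b(x)$, because $f(x)\le s_2(x)\le s(x,a)$. These inequalities say that $F-f$ is an upper solution. Finally, $f\ge s_1=F-\opT F$.
\end{proof}

\paragraph{Comparison with \UVIP.}
Let $\Phi_i=F(X_{i+1})-\MK^{b(X_i)}F(X_i)$. Telescoping turns \eqref{eq:D} into the dual bound
\[
(\opD F)(x)=\PE_x\sup_{t\ge0}\Bigl\{\sum_{i<t}\gamma^i\bigl(r^{b(X_i)}(X_i)-\gamma\Phi_i\bigr)+\gamma^t\max_{a\ne b(X_t)}\bigl(r^a+\gamma\MK^aF\bigr)(X_t)\Bigr\}.
\]
\UVIP{} keeps one penalty, built from $V^\pi$, and averages after every transition. Here the penalty is rebuilt from the current iterate, and the average is taken only at the end of a trajectory. Thus \eqref{eq:rec} is a distributional recursion of the kind suggested in \cite{uvip}. The iterates converge to $V^\star$, and no input policy is needed.

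\paragraph{Pruned trees.}
The following objects describe the speed of convergence. The algorithm never constructs them.

A \emph{history} is a sequence $h=(x_0,a_0,x_1,\dots,a_{t-1},x_t)$. Its length is $t$ and its last state is denoted by $x_h$. We identify the history of length zero with $x_0$. For a function of histories we write $\MK^aW(h)=\int W(h,a,y)\,\MK^a(\rmd y|x_h)$.

A \emph{scenario} from $x$, called a trajectory tree in \cite{kmn2}, is a random family of states $X_w$ indexed by the finite words $w$ over $\Aset$. It starts with $X_\emptyset=x$, and each $X_{wa}$ is drawn independently from $\MK^a(\cdot|X_w)$. Each word of a scenario from $x_h$ defines an extension of $h$, the empty word giving $h$ itself. Let $\Lambda_h(B)$ be the expected number of these extensions that lie in a set $B$, and put $\Lambda=\Lambda_{x_0}$.

\begin{defi}
A \emph{pruned tree} is a set $\Tree$ of histories, possibly empty, that contains all prefixes of its elements. Its \emph{value function} $W$ is the unique bounded solution of
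\[
W(h)=\max_a\{r^a(x_h)+\gamma\MK^aW(h)\}\quad(h\in\Tree),\qquad W(h)=U(x_h)\quad(h\notin\Tree).
\]
Its \emph{size function} is $S(h)=\Lambda_h(\Tree)\in[0,\infty]$. With $\inf\emptyset=\infty$, we set
\[
\Size(v)=\inf\{S(x_0):\ \Tree\text{ is a pruned tree with }W(x_0)\le v\}.
\]
\end{defi}

Actions multiply the size of a tree, whereas random outcomes are averaged. A tree with continuously many histories can therefore be small. Existence and uniqueness of $W$ follow by contraction. Since $U$ is an upper solution, $0\le W(h)\le U(x_h)$, and for \emph{all} $h$ and $a$,
\begin{equation}
\label{eq:WS}
W(h)\ge r^a(x_h)+\gamma\MK^aW(h),\qquad S(h)=\ind_{\{h\in\Tree\}}+\sum_{a'}\MK^{a'}S(h).
\end{equation}

\section{Approximate \PUVI}
\label{sec:approx}
We evaluate the iterates only at the states where they are needed, so there is no grid and no interpolation. All expectations are estimated by the same device. Given approximations $Z_1,Z_2,\dots$ of a random variable, put $Z_0=0$ and
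\begin{equation}
\label{eq:ML}
\ML_l=\sum_{j=1}^{l+1}\bigl(\text{average of }6\cdot8^{\,l+1-j}\text{ copies of }Z_j-Z_{j-1}\bigr),
\end{equation}
where all copies are independent.

Algorithm~\ref{alg} has three subroutines. The routine $\Val$ estimates $V_k(x)$, the routine $\Act$ estimates $r^a(x)+\gamma\MK^aV_k(x)$, and $\Path$ approximates $V_k(x)-J$ on one scenario. The last argument is a precision level. A state of a scenario is generated by one call when it is first needed. All randomness is independent, except for the sharing that is stated explicitly. We put $\bar H=\lceil H\rceil$ and $g=\lceil\log_2(16A\bar H)\rceil$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwProg{Fn}{Function}{}{}
\KwIn{$x_0$, $U$, $\gamma$, $\eps\in(0,1]$, $\delta\in(0,1)$}
\KwResult{upper confidence bounds $\widehat V_1,\widehat V_2,\dots$ for $V^\star(x_0)$}
\For{$k=1,2,\dots$}{
 let $R_k$ be the least odd integer with $R_k\ge8\log(k(k+1)/\delta)$\;
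 report $\widehat V_k=\eps/4+{}$the median of $R_k$ runs of $\Val(k,x_0,\lceil\log_2(8H/\eps)\rceil)$\;
}
\Fn{$\Val(k,x,l)$}{
 \lIf{$k=0$}{\Return $U(x)$}
 \Return $\ML_l$ for $Z_j=\Path(k-1,x,j)$; the two terms of a difference share one scenario\;
}
\Fn{$\Act(k,x,a,l)$}{
 \Return $\ML_l$ for $Z_j=r^a(x)+\gamma\Val(k,Y,j)$; the two terms share one $Y\sim\MK^a(\cdot|x)$\;
}
\Fn{$\Path(k,x,j)$}{
 $T=2\bar Hj$, \ $\hat X_0=x$\;
 \For{$t=0,\dots,T-1$}{
  $l_t=j+g-\lfloor t/(2\bar H)\rfloor$, \ $\hat F_t=\Val(k,\hat X_t,l_t)$\;
  $\hat s_t(a)=(\hat F_t-\Act(k,\hat X_t,a,l_t))_+$ for each $a\in\Aset$\;
  let $\hat b_t$ minimize $\hat s_t$, and let $\hat X_{t+1}$ be the state of the scenario at the word $\hat b_0\cdots\hat b_t$\;
 }
 $\hat J_T=0$, \ $\hat J_t=\min\{\min_{a\ne\hat b_t}\hat s_t(a),\ \hat s_t(\hat b_t)+\gamma\hat J_{t+1}\}$ for $t=T-1,\dots,0$\;
 \Return $\hat F_0-\hat J_0$\;
}
\caption{Approximate \PUVI}
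\label{alg}
\end{algorithm}

The \emph{cost} of the algorithm is the number of simulator calls and evaluations of $U$. The number of arithmetic operations is of the same order.

\section{Theoretical Results}
\label{sec:theory}
We use two assumptions. The second enters only through the lower bound on what other procedures can do.

\begin{assum}
\label{ass:U}
The MDP $M$ belongs to $\Class$.
\end{assum}

\begin{assum}
\label{ass:tree}
At least one of the following holds.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Transitions are non-atomic: $\MK^a(\{y\}|x)=0$ for all $x$, $a$ and $y\ne\dagger$.
\item The state determines the history: there is a map $\varphi$ from states to histories such that $\varphi(x_h)=h$ for $\Lambda$-almost every $h$ with $x_h\ne\dagger$.
\end{enumerate}
\end{assum}

Case (a) holds as soon as one coordinate of the next state has a continuous distribution. Case (b) covers deterministic and stochastic trees, as well as path-dependent problems. Our main result is the following.

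\begin{thm}
\label{th:main}
Assume A\ref{ass:U}, and let $\eps\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg} has both of the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\widehat V_k\ge V^\star(x_0)$ for all $k$.
\item If A\ref{ass:tree} holds, then for all $v$ and $n\ge1$ with $\Cert_M(v)\le n$,
\[
\widehat V_K\le v+\eps\qquad\text{for}\quad K=\bigl\lceil7\log(4H\sqrt n/\eps)\bigr\rceil .
\]
\end{enumerate}
The total cost of the first $K$ stages is at most
\begin{equation}
\label{eq:maincost}
(2nH/\eps)^{C\log(AH)}\log(2/\delta).
\end{equation}
Without A\ref{ass:tree}, the conclusion of (ii) holds whenever $\Size(v)\le4n$.
\end{thm}
\begin{proof}
See Section~\ref{sec:proof_main}.
\end{proof}

The algorithm knows neither $v$ nor $n$. Hence unverified hints of any kind, including an exact optimal value function, can reduce the cost of certification only by the amount in \eqref{eq:maincost}. We next apply this to the evaluation problem of \cite{uvip}.

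\begin{cor}
\label{cor:gap}
Assume A\ref{ass:U} and A\ref{ass:tree}, and fix a policy $\pi$. Suppose that some procedure underestimates $\Delta_\pi(x_0)$ with probability at most $1/3$ on every MDP in $\Class$. Suppose also that on $M$ it outputs a number at most $d$ within $n\ge1$ calls with probability at least $2/3$. Then Algorithm~\ref{alg}, together with simulated trajectories of $\pi$, gives a sequence of bounds with the following property. With probability at least $1-\delta$, all of them are at least $\Delta_\pi(x_0)$, and one of them is at most $d+3\eps$ and is obtained at cost \eqref{eq:maincost}.
\end{cor}
\begin{proof}
See Section~\ref{sec:proof_main}.
\end{proof}

\paragraph{The cost of a certificate and the speed of the iteration.}
Theorem~\ref{th:main} rests on three statements. The first identifies the certification cost.

\begin{thm}
\label{th:cert}
Assume A\ref{ass:U}.
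\begin{enumerate}[label=(\roman*)]
\item If A\ref{ass:tree} holds, then $\Cert_M(v)\ge\Size(v)/4$ for every $v$.
\item If $\bar N=\Size(v)+1<\infty$ and $\eps\in(0,1]$, then
\[
\Cert_M(v+\eps)\le CA\bar NH^6\eps^{-4}\log(A\bar NH/\eps).
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Sections~\ref{sec:proof_lower} and~\ref{sec:proof_upper}.
\end{proof}

The second says that the exact iteration catches up with every pruned tree at a rate that depends on neither $\gamma$ nor $A$.

\begin{thm}
\label{th:conv}
Assume A\ref{ass:U}, and put $\theta=(4-\sqrt2)/3<e^{-1/7}$. For all $k\ge0$ and all $v$,
\[
V^\star(x_0)\le V_k(x_0)\le v+\theta^kH\sqrt{\Size(v)}.
\]
\end{thm}
\begin{proof}
See Section~\ref{sec:proof_conv}.
\end{proof}

The third bounds the cost of evaluating an iterate.

\begin{prop}
\label{prop:cost}
Assume A\ref{ass:U}. For all $k\ge0$, $l\ge1$ and $x\in\Xset$,
\[
\|\Val(k,x,l)-V_k(x)\|_2\le H2^{-l},
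\]
and $\Val(k,x,l)$ costs at most $(CAH)^{5k}16^l$.
\end{prop}
\begin{proof}
See Section~\ref{sec:proof_cost}.
\end{proof}

\begin{rem}
Some assumption like A\ref{ass:tree} is needed in Theorem~\ref{th:cert}(i). Suppose that every action at $x_0$ returns to $x_0$ with zero reward, and that $U(x_0)=H$. Then $O(AH)$ calls certify the bound $H/2$, while $\Size(H/2)$ is exponential in $H$ by Proposition~\ref{prop:hard} below.

On the other hand, any MDP satisfies A\ref{ass:tree}(a) once a fresh uniform tag is attached to each non-terminal state, and \PUVI{} ignores such tags. So on \emph{every} MDP it competes with all procedures that stay valid and equally effective when tags are added. Tree searches that never merge states are of this type.
\end{rem}

\section{Examples}
\label{sec:examples}
We give analytical examples only; no numerical experiments are reported. The proofs are in Section~\ref{sec:proof_examples}.

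\paragraph{Sharpening a coarse bound.}
Let $\Gamma(x,a)=V^\star(x)-r^a(x)-\gamma\MK^aV^\star(x)$ be the action gap, and let $\pi^\star$ be the greedy policy for $V^\star$.

\begin{prop}
\label{prop:easy}
Assume A\ref{ass:U} and $U\le V^\star+\eta$ with $\eta>0$. Let $\eps\in(0,1]$ and $T=\lceil H\log(H/\eps)\rceil$.
\begin{enumerate}[label=(\roman*)]
\item If $\Gamma(x,a)\ge\Gamma_0>0$ for all $x\ne\dagger$ and $a\ne\pi^\star(x)$, then $\Size(V^\star(x_0)+\eps)\le T(AT)^{\eta/\Gamma_0}$.
\item Suppose that for some $\rho>0$, all $x$, $a$, $z>0$, and $Y\sim\MK^a(\cdot|x)$,
\[
\PE\bigl[\ind_{\{Y\ne\dagger\}}\,\#\{a'\ne\pi^\star(Y):\Gamma(Y,a')\le z\}\bigr]\le\rho z .
\]
Then $\Size(V^\star(x_0)+\eps)\le AT\exp(2\sqrt{\rho\eta T})$.
\end{enumerate}
\end{prop}

By Theorem~\ref{th:main}, \PUVI{} turns a prior bound of accuracy $\eta$ into one of accuracy $2\eps$. The cost is quasi-polynomial in case (i) if $\eta/\Gamma_0$ is bounded. In case (ii), if $\rho\eta$ is bounded, the logarithm of the cost is of order $\sqrt H$ up to logarithmic factors. The parameters $\eta$, $\Gamma_0$ and $\rho$ need not be known, and the bound stays valid if these conditions fail.

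\paragraph{No prior information.}
The lower bound also shows when every method must fail.

\begin{prop}
\label{prop:hard}
Suppose that $U(x_h)=H$ for $\Lambda$-almost every $h$, and assume A\ref{ass:U}. Then for $\alpha\in(0,1)$,
\[
\Size((1-\alpha)H)\ge\tfrac\alpha2\,A^{\lfloor\alpha H/2\rfloor}.
\]
\end{prop}

Thus, with the trivial prior bound, improving on $H$ by a constant factor takes exponentially many calls on \emph{every} non-terminating MDP with non-atomic transitions. This is so even if the MDP happens to be smooth and low-dimensional. Regularity of the kind used in \cite{uvip} helps only if it is assumed in advance.

\section{Conclusion and Future Work}
\label{sec:conclusion}
When trajectories do not meet, the price of an upper confidence bound for $V^\star$ is the expected size of a pruned scenario tree. One dual iteration adapts to the best such tree without ever finding it.

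Our overhead is quasi-polynomial and not polynomial. We do not know whether the exponent $C\log(AH)$ in \eqref{eq:maincost} can be replaced by an absolute constant, and we have not tried to make the constants practical. A second question is whether a similar theorem holds against procedures that exploit repeated states, common random numbers or a known metric.

\appendix
\section{Proof of the Main Results}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:conv}}
\label{sec:proof_conv}
Fix a pruned tree with value function $W$ and size function $S$.

\begin{lem}
\label{lem:contract}
Let $F:\Xset\to[0,H]$ be an upper solution and let $\lambda>0$. If
\begin{equation}
\label{eq:inv}
F(x_h)\le W(h)+\lambda\sqrt{S(h)}\quad\text{for all }h,
\end{equation}
then $(\opD F)(x_h)\le W(h)+\theta\lambda\sqrt{S(h)}$ for all $h$.
\end{lem}

\begin{proof}
\emph{Step 1: the second-best action.} Let $S(h)<\infty$. By \eqref{eq:inv}, \eqref{eq:WS} and Jensen's inequality, every action satisfies
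\[
s(x_h,a)\ge F(x_h)-W(h)-\lambda\sqrt{\MK^aS(h)}.
\]
By \eqref{eq:WS}, at most one action has $\MK^aS(h)>S(h)/2$. The second smallest slack therefore satisfies
\begin{equation}
\label{eq:second}
s_2(x_h)\ge F(x_h)-W(h)-\lambda\sqrt{S(h)/2}.
\end{equation}

\emph{Step 2: a submartingale and a supermartingale.} Fix a history $h_0$. We may assume $S(h_0)<\infty$. Run the greedy chain $(X_t)$ from $x_{h_0}$, and let $h_t$ be $h_0$ extended by its first $t$ transitions. Put
\[
D_t=\gamma^t\bigl(F(X_t)-W(h_t)\bigr),\qquad G_t=\sum_{i<t}\gamma^is_1(X_i),\qquad S_t=S(h_t).
\]
With $b=b(X_t)$, the definition of $s_1$ and \eqref{eq:WS} give
\[
\PE[D_{t+1}+G_{t+1}\mid h_t]-D_t-G_t=\gamma^t\bigl(W(h_t)-r^b(X_t)-\gamma\MK^bW(h_t)\bigr)\ge0 .
\]
So $D_t+G_t$ is a bounded submartingale. By \eqref{eq:WS}, $S_t$ is a nonnegative supermartingale.

\emph{Step 3: a tail bound for $J$.} Fix $u>0$. Let $\tau$ be the first $t$ at which one of the following occurs:
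\[
\text{(I)}\quad G_t+\gamma^ts_2(X_t)<u,\qquad\qquad\text{(II)}\quad G_t+\gamma^ts_1(X_t)\ge u .
\]
The two cases exclude each other because $s_1\le s_2$. Also $G_t<u$ for every finite $t\le\tau$. There are three possibilities.
\begin{itemize}[leftmargin=5mm,noitemsep]
\item Case (I) occurs at $\tau$. Then $J<u$, and \eqref{eq:second} gives $D_\tau+G_\tau\le u+\lambda\sqrt{S_\tau/2}$.
\item Case (II) occurs at $\tau$. The terms of the infimum in \eqref{eq:D} with $t<\tau$ are at least $u$, and the others are at least $G_{\tau+1}\ge u$. Hence $J\ge u$. By \eqref{eq:inv}, $D_\tau+G_\tau\le u+\lambda\sqrt{S_\tau}$.
\item $\tau=\infty$. Then $J\ge u$ and $\lim_t(D_t+G_t)\le u$.
\end{itemize}
Put $p(u)=\PP(J\ge u)$ and $L=\lambda\sqrt{S_0}$. We use optional stopping, the bound $\PE[S_\tau\ind_{\{\tau<\infty\}}]\le S_0$ and the Cauchy--Schwarz inequality to get
\begin{equation}
\label{eq:tail}
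D_0\le u+\lambda\,\PE\Bigl[\sqrt{S_\tau}\,\ind_{\{\tau<\infty\}}\bigl(2^{-1/2}\ind_{\{J<u\}}+\ind_{\{J\ge u\}}\bigr)\Bigr]\le u+L\sqrt{\frac{1+p(u)}2}.
\end{equation}

\emph{Step 4: integration.} We must show $D_0-\PE[J]\le\theta L$. This is clear if $D_0\le L/\sqrt2$. Otherwise \eqref{eq:inv} gives $L>0$ and $d=D_0/L\in(2^{-1/2},1]$. By \eqref{eq:tail}, $p(u)\ge2(d-u/L)^2-1$ for $0<u<D_0$. Since $\PE[J]=\int_0^\infty p(u)\,\rmd u$,
\[
\frac{D_0-\PE[J]}L\le d-\int_{1/\sqrt2}^d(2z^2-1)\,\rmd z .
\]
The right-hand side has derivative $2-2d^2\ge0$ in $d$, and at $d=1$ it equals $(4-\sqrt2)/3$.
\end{proof}

The function $V_0=U$ satisfies \eqref{eq:inv} with $\lambda=H$. Indeed, $W(h)=U(x_h)$ outside the tree, while $S\ge1$ and $W\ge0$ inside it. Proposition~\ref{prop:upper} and Lemma~\ref{lem:contract} now give
\[
V^\star(x_0)\le V_k(x_0)\le W(x_0)+\theta^kH\sqrt{S(x_0)}.
\]
Taking the infimum over the trees with $W(x_0)\le v$ proves the theorem. \qed

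\subsection{Proof of Proposition~\ref{prop:cost}}
\label{sec:proof_cost}

\begin{lem}
\label{lem:ml}
Let $|Z|\le H$ and $Z_0=0$. Suppose that $Z,Z_1,Z_2,\dots$ are defined on one probability space with $\|Z_j-Z\|_2\le H2^{-j}$, and that a copy of $Z_j-Z_{j-1}$ costs at most $c\,16^j$. Then $\|\ML_l-\PE[Z]\|_2\le H2^{-l}$, and $\ML_l$ costs at most $192\,c\,16^l$.
\end{lem}
\begin{proof}
Put $m=l+1$. The bias is at most $H2^{-m}$. Since $\|Z_j-Z_{j-1}\|_2\le3H2^{-j}$, the variance is at most
\[
\sum_{j=1}^m\frac{9H^24^{-j}}{6\cdot8^{m-j}}\le3H^24^{-m}.
\]
The mean squared error is thus at most $H^24^{-l}$. The cost is at most $\sum_{j=1}^m6\cdot8^{m-j}c\,16^j\le12\,c\,16^m$.
\end{proof}

The greedy action is a discontinuous function of the slacks. The next lemma shows that this does no harm. Consider one run of $\Path(k,x,j)$. Let $s$, $b$ and $J$ refer to $F=V_k$, with $J$ computed along the exact greedy branch of the scenario. Put $e_t=\max_a|\hat s_t(a)-s(\hat X_t,a)|$.

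\begin{lem}
\label{lem:stable}
For every outcome, $|\hat J_0-J|\le\sum_{t<T}\gamma^te_t+\gamma^TH$.
\end{lem}
\begin{proof}
Let $J_t$ be the exact variable $J$ of the sub-scenario rooted at the word $\hat b_0\cdots\hat b_{t-1}$. Then $J_0=J$ and $|\hat J_T-J_T|\le H$. Write $b=b(\hat X_t)$. If $\hat b_t=b$, then \eqref{eq:rec} gives
\[
|\hat J_t-J_t|\le e_t+\gamma|\hat J_{t+1}-J_{t+1}|.
\]
If $\hat b_t\ne b$, we use that all exact and estimated slacks are nonnegative. This gives
\[
s(\hat X_t,b)\le J_t\le s(\hat X_t,\hat b_t),\qquad\hat s_t(\hat b_t)\le\hat J_t\le\hat s_t(b),
\]
so $|\hat J_t-J_t|\le e_t$. Backward induction completes the proof.
\end{proof}

We prove the proposition by induction on $k$. Suppose that, for all $x$ and $l\ge1$, the routine $\Val(k,x,l)$ has $L^2$ error at most $H2^{-l}$ and cost at most $c_k16^l$, where $c_k\ge1$. This holds for $k=0$ with $c_0=1$.

Apply Lemma~\ref{lem:ml} to $Z=r^a(x)+\gamma V_k(Y)\in[0,H]$. It shows that $\Act(k,x,a,l)$ has $L^2$ error at most $H2^{-l}$ and cost at most $Cc_k16^l$.

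In $\Path(k,x,j)$, the estimates at step $t$ use randomness independent of $\hat X_t$. Taking the positive part does not increase their error, because $s\ge0$. Hence $\|e_t\|_2\le(1+\sqrt A)H2^{-l_t}$. Split the time steps into blocks $i=0,\dots,j-1$ of length $2\bar H$. In block $i$ we have $l_t=j+g-i$ and $\gamma^t\le e^{-2i}\le4^{-i}$. Lemma~\ref{lem:stable} yields
\begin{align*}
\|\Path(k,x,j)-(V_k(x)-J)\|_2
&\le H2^{-j-g}\Bigl(1+2\bar H(1+\sqrt A)\sum_{i\ge0}2^{-i}\Bigr)+4^{-j}H\\
&\le8A\bar H\,2^{-g}\,H2^{-j}+H2^{-j-1}\le H2^{-j}.
\end{align*}
Since $2^g\le32A\bar H$ and $\bar H\le2H$, the cost of $\Path(k,x,j)$ is at most
\[
\sum_{i\ge0}2\bar H\cdot CAc_k16^{j+g-i}\le C(AH)^5c_k16^j .
\]
Finally, apply Lemma~\ref{lem:ml} to $Z=V_k(x)-J\in[0,H]$, whose mean is $V_{k+1}(x)$. This proves the induction step with $c_{k+1}=C(AH)^5c_k$. \qed

\subsection{Proof of Theorem~\ref{th:cert}(i)}
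\label{sec:proof_lower}
We prove a slightly more general statement. The theorem is the case $\alpha=1/3$, $\beta=2/3$.

\begin{lem}
\label{lem:lower}
Assume A\ref{ass:U} and A\ref{ass:tree}. Suppose that a procedure underestimates $V^\star(x_0)$ with probability at most $\alpha$ on every MDP in $\Class$. Suppose also that on $M$ it outputs a number at most $v$ within $n$ calls with probability at least $\beta>\alpha+1/4$. Then $\Size(v)\le4n$.
\end{lem}

\begin{proof}
If the procedure asks for more than $n$ calls, we stop it and output $U(x_0)$. Both hypotheses remain true. We shall read off a pruned tree from the places where the procedure looks. If the value of this tree exceeded $v$, we could hide rewards just outside it.

\emph{Step 1: the tree.} In a run on $M$, we assign each call to at most one history. Calls at $\dagger$ are not assigned. Under A\ref{ass:tree}(b), a call at $x\ne\dagger$ is assigned to $\varphi(x)$. Under A\ref{ass:tree}(a), we label states as the run proceeds. The state $x_0$ has the label $x_0$. If a call with action $a$ at a state labelled $h$ returns $y\ne\dagger$, then $y$ receives the label $(h,a,y)$. Almost surely $y$ has not appeared before. A call at a labelled state is assigned to its label. If both (a) and (b) hold, we use (b).

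Let $\mu(B)$ be the expected number of calls assigned to histories in $B$. The total mass of $\mu$ is at most $n$. The measure $\Lambda$ is finite on the histories of each length. A Hahn decomposition for each length gives a set $E$ such that $\mu\ge\Lambda/4$ on subsets of $E$, and $\mu\le\Lambda/4$ on subsets of its complement. Let $\Tree$ consist of the histories all of whose prefixes, including the history itself, lie in $E$. Then
\[
S(x_0)\le\Lambda(E)\le4n .
\]
It remains to show $W(x_0)\le v$. Suppose that $W(x_0)>v$.

Let $\sigma(h)$ maximize $r^a(x_h)+\gamma\MK^aW(h)$ over $a$. Let $B$ be the set of histories that follow $\sigma$, lie outside $\Tree$, and have all their proper prefixes in $\Tree$. Exactly one branch of a scenario follows $\sigma$, and it meets $B$ at most once. Thus $\Lambda(B)\le1$. Since $B$ is disjoint from $E$,
\begin{equation}
\label{eq:muB}
\mu(B)\le1/4 .
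\end{equation}
To turn a state $x$ into a \emph{trap} means to let every action return to $x$ with reward $(1-\gamma)U(x)\in[0,1]$. The value of a trap is $U(x)$, and $U=\opT U$ there.

\emph{Step 2: case (b).} Obtain $M'\in\Class$ from $M$ by turning every $x\ne\dagger$ with $\varphi(x)\in B$ into a trap. Under $\sigma$, the trajectories in $M$ and $M'$ agree until the history leaves $\Tree$. At that time the state is a trap or $\dagger$. So $\sigma$ earns $W(x_0)>v$ in $M'$.

The runs of the procedure on $M$ and $M'$ can be coupled to agree until a trap is called. By \eqref{eq:muB}, this happens with probability at most $1/4$. The procedure therefore underestimates the optimal value of $M'$ with probability at least $\beta-1/4>\alpha$, a contradiction.

\emph{Step 3: the alternative MDP in case (a).} Fix integers $T\ge1$ and $m\ge\max(n,1)$. Build a random tree whose nodes $w$ are the words of length $|w|\le T$ over $\Aset\times[m]$. Put $y_\emptyset=x_0$, and draw the states $y_{w(a,i)}\sim\MK^a(\cdot|y_w)$ independently. Let $h_w$ be the history along the path to $w$. By A\ref{ass:tree}(a), the states $y_w$ other than $\dagger$ are almost surely distinct.

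Define a random MDP $M'$ by changing $M$ only at the states $y_w\ne\dagger$ with $|w|<T$. If $h_w\in B$, turn $y_w$ into a trap. Otherwise keep the rewards and replace $\MK^a(\cdot|y_w)$ by
\[
\frac{1-\kappa_{w,a}}m\sum_{i=1}^m\delta_{y_{w(a,i)}}+\kappa_{w,a}\,\delta_\dagger .
\]
Here $\bar U_{w,a}=m^{-1}\sum_iU(y_{w(a,i)})$, and $\kappa_{w,a}\in[0,1]$ is the least number for which
\[
(1-\kappa_{w,a})\bar U_{w,a}\le\MK^aU(y_w).
\]
This choice ensures $M'\in\Class$. It also gives
\begin{equation}
\label{eq:kappa}
\kappa_{w,a}\bar U_{w,a}=\bigl(\bar U_{w,a}-\MK^aU(y_w)\bigr)_+ .
\end{equation}

\emph{Step 4: the value of $M'$.} Let $V'$ be the optimal value of $M'$, so that $0\le V'\le U$. Put $d_w=(W(h_w)-V'(y_w))_+$. We claim that whenever $h_w$ follows $\sigma$ and lies in $\Tree\cup B$,
\begin{equation}
\label{eq:dw}
\PE[d_w\mid h_w]\le\gamma^{T-|w|}H+H^2/\sqrt m .
\end{equation}
This is clear if $|w|=T$. If $|w|<T$ and either $y_w=\dagger$ or $h_w\in B$, then $d_w=0$. In the remaining case let $a=\sigma(h_w)$, so that $W(h_w)=r^a(y_w)+\gamma\MK^aW(h_w)$. The Bellman equation of $M'$, the bound $V'\le U$ and \eqref{eq:kappa} give
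\[
d_w\le\frac\gamma m\sum_id_{w(a,i)}+\Bigl|\frac1m\sum_iW(h_{w(a,i)})-\MK^aW(h_w)\Bigr|+\bigl|\bar U_{w,a}-\MK^aU(y_w)\bigr| .
\]
Each of the last two terms has conditional mean at most $H/(2\sqrt m)$. As $\gamma H+1=H$, backward induction proves \eqref{eq:dw}. By Markov's inequality,
\begin{equation}
\label{eq:Vprime}
\PP(V'(x_0)\le v)\le\frac{\gamma^TH+H^2/\sqrt m}{W(x_0)-v}.
\end{equation}

\emph{Step 5: coupling the runs.} Let $I_1,\dots,I_n$ be drawn from $[m]$ without replacement, and let $I'_1,\dots,I'_n$ be drawn with replacement. We take both sequences independent of the tree, and couple them so that they differ with probability at most $n^2/m$.

The first run is defined as follows. At the start only the root is \emph{revealed}. Suppose that the $i$th call is $(y_w,a)$ for a revealed node with $|w|<T$ and $y_w\ne\dagger$. Then we return $r^a(y_w)$ and $y_{w(a,I_i)}$, and reveal the node $w(a,I_i)$. Any other call is answered by a fresh draw from $M$. Given the past of the run, the unrevealed nodes are still generated by the kernels of $M$. Hence the first run has exactly the law of a run on $M$.

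The second run takes place on $M'$. It uses the same internal randomness and, at unchanged states, the same fresh draws. If its $i$th call is at a changed state that is not a trap, it returns $\dagger$ with probability $\kappa_{w,a}$, and otherwise the child with index $I'_i$. The runs agree unless the index sequences differ or one of the following happens along the first run.
\begin{itemize}[leftmargin=5mm]
\item A call is made at a non-terminal state of an unrevealed node. Given the past, the state of such a node has no atom outside $\dagger$. There are finitely many nodes, so this has probability zero.
\item A call is made at a revealed trap. Such a call is assigned to a history in $B$. By \eqref{eq:muB}, this has probability at most $1/4$.
\item A call $(y_w,a)$ is diverted to $\dagger$. At most $n$ children of $w$ have been revealed. Given the past, the mean of \eqref{eq:kappa} is therefore at most $\omega_m=H(n/m+m^{-1/2})$. If $\kappa_{w,a}>0$, then $\bar U_{w,a}>\MK^aU(y_w)$. If $\MK^aU(y_w)=0$, then $\kappa_{w,a}=0$ almost surely. So the probability of a diversion is at most
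\[
\PE\sum_{\text{calls }(x,a)}\ind_{\{\MK^aU(x)>0\}}\min\{1,\ \omega_m/\MK^aU(x)\}.
\]
The law of these at most $n$ calls does not depend on $m$. By dominated convergence, the bound tends to zero as $m\to\infty$.
\end{itemize}
The second run thus outputs a number at most $v$ with probability at least $\beta-1/4-o(1)$ as $m\to\infty$. On the other hand, conditioning on $M'$ shows that this probability is at most $\alpha+\PP(V'(x_0)\le v)$. Let $m\to\infty$ and then $T\to\infty$ in \eqref{eq:Vprime}. We obtain $\beta-1/4\le\alpha$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:cert}(ii)}
\label{sec:proof_upper}
Choose a pruned tree $\Tree$ for $M$ with $W(x_0)\le v$ and $S(x_0)\le\bar N$. We build $\Tree$ and $W$ into the procedure. Set
\[
p=\frac\eps{26H},\qquad\zeta=\frac\eps{4H},\qquad m=\Bigl\lceil\frac{H^2}{2\zeta^2}\log\frac{2A\bar N}{p^2}\Bigr\rceil,\qquad R=\lceil1/p\rceil .
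\]
Suppose that the procedure is run on some $M'\in\Class$. The \emph{residual} of a pair $(h,a)$ is $r^a(x_h)+\gamma\MK^aW(h)-W(h)$, computed with the rewards and kernels of $M'$.

In one \emph{round}, we generate a scenario breadth first, expanding only the histories in $\Tree$. For each expanded history and each action, we estimate the residual from $m$ further calls. The round stops and \emph{fails} if more than $\bar N/p$ histories of $\Tree$ appear, or if an estimate exceeds $\zeta$. By Hoeffding's inequality, all estimates of a round are accurate to within $\zeta$ with probability at least $1-p$.

We run $R$ independent rounds. If at most $6pR$ of them fail, we output $v+\eps$. Otherwise we output $U(x_0)$. The number of calls is at most $R(\bar N/p)A(m+1)$, which is of the stated order.

If $M'=M$, no residual is positive. By Markov's inequality for the size of the scenario, a round then fails with probability at most $2p$. A second use of Markov's inequality shows that the output is $v+\eps$ with probability at least $2/3$.

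It remains to check validity. Call a pair $(h,a)$ \emph{bad} if $h\in\Tree$ and its residual exceeds $2\zeta$. Let $q$ be the probability that a scenario of $M'$ contains a bad pair. A round fails with probability at least $q-p$.

Suppose that $q\ge13p$. The number of failures then dominates a binomial variable with parameters $R$ and $12p$. By Chebyshev's inequality, it is at most $6pR$ with probability at most $1/(3pR)\le1/3$.

Suppose that $q<13p$. Follow a deterministic optimal policy of $M'$ until the first time $\tau$ at which the history leaves $\Tree$ or the pair is bad. Its trajectory is a branch of a scenario, so it stops at a bad pair with probability at most $q$. Outside $\Tree$, the optimal value $V'$ of $M'$ satisfies $V'\le U=W$. Writing $r_t$ for the rewards along the trajectory and $\gamma^\infty=0$, we get
\[
V'(x_0)\le\PE\Bigl[\sum_{t<\tau}\gamma^tr_t+\gamma^\tau W(h_\tau)\Bigr]+qH\le W(x_0)+2\zeta H+qH\le v+\eps .
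\]
In this case both possible outputs are correct. \qed

\subsection{Proof of Theorem~\ref{th:main} and Corollary~\ref{cor:gap}}
\label{sec:proof_main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Proposition~\ref{prop:cost}, each run of $\Val$ at stage $k$ has $L^2$ error at most $\eps/8$. It is therefore within $\eps/4$ of $V_k(x_0)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-R_k/8}\le\delta/(k(k+1))$. Hence, with probability at least $1-\delta$,
\[
V_k(x_0)\le\widehat V_k\le V_k(x_0)+\eps/2\qquad\text{for all }k .
\]
Since $V_k\ge V^\star$, this proves (i).

Under A\ref{ass:tree}, Theorem~\ref{th:cert}(i) shows that $\Cert_M(v)\le n$ implies $\Size(v)\le4n$. Whenever $\Size(v)\le4n$, Theorem~\ref{th:conv} gives
\[
V_K(x_0)\le v+2e^{-K/7}H\sqrt n\le v+\eps/2 .
\]
This proves (ii) and the last assertion of the theorem. The first $K$ stages cost at most
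\[
\sum_{k\le K}R_k\,(CAH)^{5k}\,(16H/\eps)^4 .
\]
As $AH\ge2$ and $K\le C\log(2nH/\eps)$, this is bounded by \eqref{eq:maincost}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
On any MDP, averaging truncated trajectories of $\pi$ gives an estimate $\widehat V^\pi$ with $|\widehat V^\pi-V^\pi(x_0)|\le\eps/2$ with probability at least $1-\delta'$. By Hoeffding's inequality, $CH^3\eps^{-2}\log(4H/\eps)\log(2/\delta')$ calls suffice.

Take $\delta'=1/50$ and add $\widehat V^\pi+\eps/2$ to the output of the given procedure. The result satisfies the hypotheses of Lemma~\ref{lem:lower} with $\alpha=1/3+1/50$, $\beta=2/3-1/50$ and $v=V^\pi(x_0)+d+\eps$. Hence
\[
\Size(v)\le4n+CH^3\eps^{-2}\log(4H/\eps).
\]
Now run Algorithm~\ref{alg} with $\delta/2$, compute $\widehat V^\pi$ with $\delta'=\delta/2$, and report $\widehat V_k-\widehat V^\pi+\eps/2$. By Theorem~\ref{th:main}, with probability at least $1-\delta$, all these numbers are at least $\Delta_\pi(x_0)$ and one of them is at most $d+3\eps$. The additional polynomial terms only change the constant in \eqref{eq:maincost}.
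\end{proof}

\subsection{Proof of Propositions~\ref{prop:easy} and~\ref{prop:hard}}
\label{sec:proof_examples}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
For a history $h$ of length $t$, put
\[
f(h)=\gamma^t(U-V^\star)(x_t)-\sum_{i<t}\gamma^i\Gamma(x_i,a_i).
\]
Let $\Tree$ consist of the histories all of whose prefixes, including the history itself, satisfy $f>\eps$. A history in $\Tree$ avoids $\dagger$ and has length $t<T$. It also satisfies $\sum_{i<t}\Gamma(x_i,a_i)<\eta$, because $\gamma^i\ge\gamma^t$ for $i<t$.

Follow the greedy policy for $W$, and let $\tau\le T$ be its exit time from $\Tree$. Telescoping $V^\star$ gives
\[
W(x_0)=V^\star(x_0)+\PE[f(h_\tau)]\le V^\star(x_0)+\eps .
\]

In case (i), a history in $\Tree$ departs from $\pi^\star$ fewer than $\eta/\Gamma_0$ times. A scenario contains at most $(AT)^{\eta/\Gamma_0}$ such histories of each length.

In case (ii), for every $\lambda>0$, integration by parts gives
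\[
\PE\Bigl[\ind_{\{Y\ne\dagger\}}\sum_{a'}e^{-\lambda\Gamma(Y,a')}\Bigr]\le1+\rho/\lambda .
\]
Bound the indicator of $\{\sum_i\Gamma(x_i,a_i)<\eta\}$ by $\exp(\lambda\eta-\lambda\sum_i\Gamma(x_i,a_i))$ and integrate one step at a time. The histories in $\Tree$ of any given length then have $\Lambda$-mass at most $A\exp(\lambda\eta+\rho T/\lambda)$. Take $\lambda=\sqrt{\rho T/\eta}$. In both cases, summing over the $T$ possible lengths completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let $\Tree$ be a pruned tree with $W(x_0)\le(1-\alpha)H$. Put $t=\lfloor\alpha H/2\rfloor$, so that $\gamma^t\ge1-\alpha/2$. Under uniformly random actions, the history at time $t$ lies in $\Tree$ with probability at most $S(x_0)A^{-t}$. Outside $\Tree$ we have $W=H$ almost surely. By \eqref{eq:WS},
\[
(1-\alpha)H\ge W(x_0)\ge\gamma^t\,\PE[W(h_t)]\ge H\bigl(1-\alpha/2-S(x_0)A^{-t}\bigr).
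\]
Hence $S(x_0)\ge\alpha A^t/2$.
\end{proof}

\renewcommand{\refname}{Additional reference}
\end{document}
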